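# UNIFORM IN BANDWIDTH CONSISTENCY WITHOUT SMOOTHNESS: AN EXACT CRITERION FOR THE kNN CONDITIONAL DISTRIBUTION ESTIMATOR WITH GAUSSIAN SPATIAL CURVES AND DOUBLING PROJECTION SEMI-METRICS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the k Nearest Neighbour (kNN) estimator of a conditional distribution function from $n$ sites of a polynomially mixing random field. The covariate is a Gaussian curve. Neighbours are computed from its first $q\to\infty$ principal scores, with weights satisfying a doubling condition. The conditional distribution function is continuous in the response and only measurable in the curve. For windows $n^\kappa\le k^-\le k\le k^+=o(n)$, with $\kappa$ tied to the mixing rate, we give a necessary and sufficient condition for consistency in every such model, uniformly in $k$. Put $\ell=\log(n/k^+)$. The critical number of components is about $4\ell/\log\ell$ for a single $k$, and about $2\ell/\log\ell$ for a window between two powers of $n$.

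**Keywords:** functional data, spatial data, k Nearest Neighbour method, uniform in bandwidth consistency, principal components, maximal inequality.

## 1. Introduction

Curves recorded at the sites of a map are common in environmental monitoring, agronomy and regional economics, and one often wants the law of a response given such a curve. Kernel estimation on mixing random fields goes back to Tran (1990). Bouabsa (2022) considered the kNN estimator of the conditional distribution function (cdf) for functional fields, and Bouka (2026) treats the corresponding regression problem. Following Einmahl and Mason (2005) and Kara, Laksaci, Rachdi and Vieu (2017), Bouabsa seeks convergence uniformly in the bandwidth. This allows $k$ to be chosen from the data, and differently at each curve.

The functional results just cited fix the semi-metric and assume that the model is Hölder continuous with respect to it. Uniformity then costs at most a logarithmic factor in the rate. In practice the semi-metric is often built from the first $q$ principal components (Ferraty and Vieu, 2006), and $q$ must grow if the whole curve matters. Moreover, in finite dimension kNN needs no continuity at all (Stone, 1977; Devroye, 1981).

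Without continuity, consistency depends on the differentiation of measures (Cérou and Guyader, 2006; Pestov, 2025). For Gaussian measures on a Hilbert space, differentiation can fail (Preiss, 1981; Preiss, Riss and Tišer, 2021), and it holds when the eigenvalues decrease very fast (Tišer, 1988). The recent preprint arXiv:2612.15441 gives a spectral characterisation, and arXiv:2612.20851 studies changes of norm. These results concern a metric that does not vary with the sample size. For projections, Biau, Bunea and Wegkamp (2005) and Laloë (2008) prove consistency for one pair $(q,k)$ selected on a validation sample. They do not identify the pairs that are safe, and they do not cover a choice of $k$ that varies with the curve.

This paper identifies the safe values exactly. We assume a Gaussian covariate, doubling weights, polynomial mixing, $q\to\infty$ and $n^\kappa\le k^-\le k^+=o(n)$. The assumptions cover Brownian curves with the usual principal component semi-metric. We prove that the estimator is consistent uniformly in $k\in[k^-,k^+]$, for every conditional cdf that is continuous in the response, if and only if

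$$\Gamma_n=\sqrt q\,\Big(\frac{k^+}{n}\Big)^{1/q}\Big(q^{-1/4}+\min\Big\{1,\ \frac1q\log\frac{k^+}{k^-}\Big\}\Big)\tag{1}$$

is bounded. With $\ell=\log(n/k^+)$, this reads

$$q\log q\le4\ell+O(q)\ \text{ if }k^-=k^+,\qquad q\log q\le2\ell+O(q)\ \text{ if }k^+/k^-\ge e^q .$$

Uniformity over a wide window therefore halves the number of usable components. Between the two thresholds, every deterministic choice of $k$ is consistent, while a choice that depends on the curve can be wrong by nearly the largest possible amount. In the uniform range, and under a stronger mixing condition, we also prove almost complete convergence at almost every curve, uniformly in both $k$ and $q$. To our knowledge, neither threshold nor the gap between them was known.

The proofs use several earlier ideas. Gaussian mass in a high-dimensional ball drifts towards the origin, as in the counterexamples of Preiss and his coauthors. The exponent $1/4$ reflects Kakutani's (1948) dichotomy. The failure of uniformity is an analogue of Littlewood's (1927) theorem on tangential limits. Dimension-free maximal inequalities (Stein and Strömberg, 1983) were applied to Gaussian differentiation by Tišer. We obtain ours from semigroups in complex time (Stein, 1970; Cowling, 1983).

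Section 2 defines the estimator, Section 3 gives the hypotheses, and Section 4 contains the results and their proofs.

## 2. The model and its kNN estimator

Let $(A_{\mathbf i},B_{\mathbf i})$, $\mathbf i\in\mathbb N^M$, be identically distributed pairs with values in $\mathcal G\times\mathbb R$, where $\mathcal G$ is a separable Hilbert space. They are observed on a rectangle $I_{\mathbf n}$ with $n=n_1\cdots n_M$ sites. The target is

$$F^a(b)=\mathbb P(B\le b\mid A=a).$$

Let $\lambda_1\ge\lambda_2\ge\dots>0$ be the nonzero eigenvalues of the covariance of $A$, with orthonormal eigenfunctions $\psi_j$. The standardised scores of a curve $a$ are $x_j(a)=\lambda_j^{-1/2}\langle a-\mathbb EA,\psi_j\rangle$. Given weights $w_j>0$, put

$$d_q(a,a')^2=\sum_{j\le q}w_j\big(x_j(a)-x_j(a')\big)^2 .$$

The choice $w_j=\lambda_j$ gives the principal component semi-metric. The choice $w_j=1$ gives the Mahalanobis semi-metric of Galeano, Joseph and Lillo (2015).

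Let $I_{q,k}(a)$ be the set of the $k$ sites whose curves are closest to $a$ for $d_q$, with ties broken in the lexicographic order of the sites. The estimator and its error are

$$\hat F^a_{q,k}(b)=\frac1k\sum_{\mathbf i\in I_{q,k}(a)}\mathbb 1\{B_{\mathbf i}\le b\},\qquad \mathcal E_{q,k}(a)=\sup_{b\in\mathbb R}\big|\hat F^a_{q,k}(b)-F^a(b)\big| .$$

Dependence is measured by the strong mixing coefficient $\alpha(Z,Z')$ between the variables indexed by two disjoint finite sets of sites. Our mixing condition is

$$\alpha(Z,Z')\le\Psi(\operatorname{Card}Z,\operatorname{Card}Z')\,\operatorname{dist}(Z,Z')^{-\gamma},\tag{2}$$

where $\Psi$ is any finite function.

## 3. Asymptotic framework

Limits are taken along any fixed sequence of rectangles with $n\to\infty$. Almost complete convergence means that deviation probabilities are summable over all $\mathbf n\in\mathbb N^M$. The letters $c,C$ denote positive constants that do not depend on $n$, $q$ or $a$. The hypotheses are as follows.

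- **(H1)** The law $\mu$ of $A$ is Gaussian with a covariance of infinite rank.
- **(H2)** The weights are nonincreasing, and $w_{2j}\ge c_ww_j$ for all $j$ and some $c_w>0$.
- **(H3)** The field $(A_{\mathbf i})$ satisfies (2) with $\gamma>(2m-1)M$ for an integer $m\ge1$.
- **(H4)** $0<\kappa<1$ and $\eta:=\kappa-(1-\kappa)M/\gamma>0$.

The covariate field is fixed. A response field $(B_{\mathbf i})$ is *admissible* if the pairs are identically distributed, they satisfy (2) with the same $\gamma$, and $b\mapsto F^a(b)$ is continuous for $\mu$-almost every $a$.

**Remarks on the hypotheses**

Only the one-site law has to be Gaussian. We impose no joint small-ball condition and no regularity on $a\mapsto F^a$ beyond measurability. Accordingly, we claim no rate of convergence.

With $w_j=\lambda_j$, (H2) holds whenever $\lambda_j\asymp j^{-s}$, as for Brownian motion, fractional Brownian motion and the Ornstein–Uhlenbeck process. It fails for faster than polynomial decay. With $w_j=1$, it holds for every spectrum.

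Condition (2) allows both size functions of Tran (1990). Under the mixing hypothesis of Bouabsa (2022), where $\gamma>5M$, we may take $m=3$ and $\kappa=1/2$. Then $m\eta>1$, as Theorem 4.2 requires.

Smoothing in the response replaces $\hat F^a_{q,k}$ by its convolution with a probability kernel $J_h$. This adds at most $\|F^a*J_h-F^a\|_\infty$ to the error. The positive results below thus also hold uniformly in $0<h\le h_n$, for any $h_n\to0$.

## 4. Results and proofs

**Theorem 4.1.** *Assume (H1)–(H4). Let the integers $q,k^-,k^+$ satisfy $q\to\infty$, $n^\kappa\le k^-\le k^+$ and $k^+/n\to0$. Then*

$$\mathbb E\int\max_{k^-\le k\le k^+}\mathcal E_{q,k}(a)\,\mu(da)\longrightarrow0\tag{3}$$

*for every admissible response field if and only if the sequence $\Gamma_n$ in (1) is bounded. If it is unbounded, then for each $\varepsilon>0$ there is an admissible response field for which the upper limit of the left side of (3) is at least $1-\varepsilon$.*

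**Theorem 4.2.** *Assume (H1)–(H4) and $m\eta>1$. Let $R>0$, $q_n\to\infty$ and*

$$\mathcal R_n=\big\{(q,k):\ q\ge q_n,\ \ n^\kappa\le k\le n,\ \ \sqrt q\,(k/n)^{1/q}\le R\big\}.$$

*For every admissible response field and $\mu$-almost every $a$,*

$$\max_{(q,k)\in\mathcal R_n}\mathcal E_{q,k}(a)\longrightarrow0\quad\text{almost completely},$$

*where an empty maximum is zero.*

**Proof**

We identify a curve $a$ with its score sequence $x$, so that $\mu=N(0,1)^{\otimes\mathbb N}$. Let $E_q$ be conditional expectation given the first $q$ coordinates. Sums over $j$, scalar products and the Euclidean norm $|\cdot|$ refer to these coordinates. Put

$$\sigma_j=w_q/w_j\le1,\qquad\|u\|^2=\sum u_j^2/\sigma_j ,$$

so that $d_q(x,y)=\sqrt{w_q}\,\|x-y\|$. Let $S$ and $G$ be the arithmetic and geometric means of the $\sigma_j$. By (H2), $\sigma_j\ge c_w(j/q)^{\log_2(1/c_w)}$. Hence $c\le G\le S\le1$.

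Let $\varphi_x(r)$ be the mass of the ball $\{y:\|y-x\|\le r\}$, and let $\nu_{x,r}$ be $\mu$ conditioned on this ball. Let $r(x,p)$ be the radius at which the mass is $p$. Define

$$T_rf(x)=\int f\,d\nu_{x,r},\qquad \Pi_pf(x)=T_{r(x,p)}f(x).$$

Note that $T_rf=T_rE_qf$. The typical value of $r(x,p)$ will be $\rho(p)=\sqrt{q/G}\;p^{1/q}$. With $\rho^\pm=\rho(k^\pm/n)$ we have

$$\Gamma_n\asymp q^{-1/4}\rho^++(\rho^+-\rho^-).\tag{4}$$

The criterion thus asks that the radii be $O(q^{1/4})$ and that they range over an interval of bounded length.

Writing $f_b(x)=F^a(b)$, we use the decomposition

$$\hat F^a_{q,k}(b)-F^a(b)=\big\{\hat F^a_{q,k}(b)-\Pi_{k/n}f_b(x)\big\}+\big\{\Pi_{k/n}f_b(x)-f_b(x)\big\}.\tag{5}$$

Lemma 4.1 controls the first term. Lemmas 4.2–4.4 bound the second, and Lemmas 4.5 and 4.6 give the counterexamples. We assemble them after Lemma 4.6.

**Lemma 4.1.** *For an admissible response field, every $\varepsilon>0$, and all $a$ and $q$,*

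$$\mathbb P\Big(\max_{n^\kappa\le k\le n}\sup_b\big|\hat F^a_{q,k}(b)-\Pi_{k/n}f_b(x)\big|>\varepsilon\Big)\le C_\varepsilon n^{-m\eta}.$$

**Proof**

We use the moment recursion of Doukhan and Louhichi (1999). Let $X_{\mathbf i}$ be the centred indicator that $(A_{\mathbf i},B_{\mathbf i})$ lies in a given set of probability at most $p$. Put $v=p^{-M/\gamma}$ and $N=np/v$, and suppose $N\ge1$. For $l\le2m$, let $\Sigma_l$ be the sum of $|\mathbb EX_{\mathbf i_1}\cdots X_{\mathbf i_l}|$ over $I_{\mathbf n}^l$.

Split each tuple into two nonempty groups at the largest possible distance $t$. The covariance of the two products is at most $C\min(p,t^{-\gamma})$ in absolute value. The tuple has diameter at most $(l-1)t$, so at most $Cn(1+s)^{M(l-1)}$ tuples have $t\le s$. Summing over dyadic ranges of $t$ and using (H3),

$$\Sigma_l\le C\sum_{j=1}^{l-1}\Sigma_j\Sigma_{l-j}+CNv^l .$$

Since $\Sigma_1=0$, induction gives $\Sigma_l\le CN^{l/2}v^l$. Therefore

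$$\mathbb P\Big(\Big|\sum X_{\mathbf i}\Big|>\varepsilon np\Big)\le C_\varepsilon\,(np^{1+M/\gamma})^{-m}.\tag{6}$$

The variables $V_{\mathbf i}=\varphi_x(d_q(a,A_{\mathbf i})/\sqrt{w_q})$ are uniform on $(0,1)$, and $\mathbb P(V_{\mathbf i}\le p,B_{\mathbf i}\le b)=p\,\Pi_pf_b(x)$. Let $N(p,b)$ count the sites at which this event occurs.

Fix $\varepsilon\le1/8$ and a dyadic number $p_0\in[n^{\kappa-1},1]$. The events with $p\le\min(1,2p_0)$ and $b\le\infty$ can be bracketed, with gaps of probability at most $\varepsilon p_0$, by $C_\varepsilon$ events of the same form. To see this, take a regular grid in $p$ and conditional quantiles of $B$ given $V\le2p_0$. By (6), outside an event of probability $C_\varepsilon(np_0^{1+M/\gamma})^{-m}$, all these counts are within $2\varepsilon np_0$ of their means.

Let $p_0/2<k/n\le p_0$ and $p_\pm=\min\{1,(1\pm4\varepsilon)k/n\}$. Then $N(p_-,\infty)\le k\le N(p_+,\infty)$, so

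$$N(p_-,b)\le k\hat F^a_{q,k}(b)\le N(p_+,b).\tag{7}$$

Hence $|\hat F^a_{q,k}(b)-\Pi_{k/n}f_b(x)|\le8\varepsilon$. The exceptional probabilities form a geometric series in $p_0$, with sum at most $C_\varepsilon n^{-m\eta}$. ∎

We now describe the Gaussian law on a ball. Let

$$\Omega_q=\{x:\ |x|^2\le2q,\ \max\nolimits_{j\le q}|x_j|\le q^{1/4}\}.$$

Almost every $x$ belongs to $\Omega_q$ for all large $q$. For $K\ge1$, let $\Omega_{q,K}$ be the part of $\Omega_q$ where both $|\sum(x_j^2-1)|$ and $|\sum\sigma_j(x_j^2-1)|$ are at most $K\sqrt q$. By Chebyshev's inequality,

$$\mu(\Omega_{q,K}^c)\le4K^{-2}+o(1).\tag{8}$$

Call $(x,r)$ *$K$-regular* if either $x\in\Omega_q$ and $r\le K$, or $x\in\Omega_{q,K}$ and $r\le Kq^{1/4}$. With $v_j=r^2\sigma_j/q$, both cases give

$$\max v_j\le K^2q^{-1/2},\qquad\max v_jx_j^2\le K^2,\qquad\sum v_j^2(1+x_j^2)+\Big|\sum v_j(x_j^2-1)\Big|\le C_K.\tag{9}$$

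In Lemmas 4.2–4.4, $q$ exceeds a threshold that depends on $K$.

Let $U$ be uniform on $\{\|u\|\le r\}\subset\mathbb R^q$, and put $D(u)=\langle x,u\rangle+|u|^2/2$. Then

$$T_rf(x)=\mathbb E\big[E_qf(x+U)\,e^{-D(U)}\big]\big/\,\mathbb Ee^{-D(U)}.$$

Let $g$ be the density of $\bigotimes N(0,v_j)$ and $\tau(u)=\frac12\sum(u_j^2/v_j-1)$. By the formula for the volume of a ball, $U$ has density

$$c_q\,g\,e^{\tau}\mathbb 1\{\tau\le0\},\qquad c_q=(q/2)!\,(2e/q)^{q/2}\sim\sqrt{\pi q}.\tag{10}$$

Fix $\delta>0$. The Fourier transform of $(1-|\xi|/\delta)_+/(1+\xi^2)$ is a positive multiple of the convolution of a Fejér kernel with $e^{-|\tau|}$. It is therefore at least $c_\delta e^{-|\tau|}$. By (10), every nonnegative $g$-integrable function $h$ satisfies

$$\mathbb Eh(U)\le C_\delta\sqrt q\int_{-\delta}^{\delta}\Big|\int h\,g\,e^{-i\xi\tau}\,du\Big|\,d\xi .\tag{11}$$

**Lemma 4.2.** *The following hold uniformly over $K$-regular pairs.*

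*(a) $\log\mathbb Ee^{-\theta D(U)}=\frac12Sr^2(\theta^2-\theta)+O_K(1)$ for $0\le\theta\le2$.*

*(b) $\log\varphi_x(r)=q\log\big(r\sqrt{G/q}\big)+\frac12(q-|x|^2)-\frac12\log q+O_K(1)$.*

*(c) If $r\ge1$, then $\nu_{x,r}\big\{y:\big||y|^2-|x|^2+Sr^2\big|>2tr\big\}\le C_Ke^{-t}$ for all $t>0$.*

*(d) $T_rh(x)-h(x)\to0$ as $q\to\infty$, for each bounded Lipschitz function $h$ of finitely many coordinates.*

**Proof**

We have

$$\int e^{-\theta D}g\,du=\prod_j(1+\theta v_j)^{-1/2}\exp\frac{\theta^2v_jx_j^2}{2(1+\theta v_j)} .$$

By (9) and $\sum v_j=Sr^2$, the logarithm of this product equals the right side of (a).

Let $Q_\theta$ be the probability with density proportional to $e^{-\theta D}g$. Under $Q_\theta$, the variables $u_j/\sqrt{v_j}$ are independent and Gaussian, with means $-\theta x_j\sqrt{v_j}/(1+\theta v_j)=O_K(1)$ and variances $1/(1+\theta v_j)$. So $\tau$ is a sum of $q$ independent variables whose variances are bounded below and whose third absolute moments are bounded. Its mean is $O(\sum v_j(1+x_j^2))=O_K(\sqrt q)$.

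By the Berry–Esseen theorem, $\tau$ falls in any interval of length one with probability at most $C_Kq^{-1/2}$. By the same theorem, $Q_\theta(-L\le\tau\le0)\ge q^{-1/2}$ for a large constant $L=L(K)$. Thus $\int e^\tau\mathbb 1\{\tau\le0\}\,dQ_\theta\asymp q^{-1/2}$, and (10) gives (a).

The mass $\varphi_x(r)$ is the product of the Gaussian density at $x$, the volume of the ball and $\mathbb Ee^{-D(U)}$. So (b) follows from (a) with $\theta=1$.

Apply (a) with $\theta=1$ and $\theta=1\pm1/r$. It shows that $\exp\{\mp(D+Sr^2/2)/r\}$ has mean at most $C_K$ when $y=x+u$ has law $\nu_{x,r}$. As $2D=|y|^2-|x|^2$, Markov's inequality gives (c).

Finally, the law of $u=y-x$ under $\nu_{x,r}$ is at most $C_K\sqrt q\,Q_1$. Under $Q_1$, each $u_j$ has mean $O_K(q^{-1/4})$ and variance $O_K(q^{-1/2})$. The Gaussian tail bound gives (d). ∎

By (b), if $x\in\Omega_{q,K}$ and $\rho(p)\le Kq^{1/4}/2$, then $r(x,p)=\rho(p)(1+O_K(q^{-1/2}))$. In particular, for large $q$,

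$$|r(x,p)-\rho(p)|\le1.\tag{12}$$

Let $P_t$ be the symmetric Markov semigroup on $L^2(\mu)$ that runs the standard Ornstein–Uhlenbeck semigroup for time $t/w_j$ in coordinate $j$. It commutes with every $E_q$. For bounded $f$, Mehler's formula makes $P_tE_qf(x)$ holomorphic in $\operatorname{Re}t>0$. Put

$$P^*f=\sup_q\ \sup_{|\arg t|\le\pi/4}|P_tE_qf| .$$

**Lemma 4.3.** *We have $\|P^*f\|_2\le C\|f\|_2$. If $0\le f\le1$, $x\in\Omega_q$ and $r\le K$, then*

$$\big(T_rf(x)\big)^2\le C_K\big(P^*f(x)+q^{-1/2}\big).$$

**Proof**

Fix $q'$ and let $h=E_{q'}f$. By the mean value inequality for holomorphic functions, there is a compact subset $\mathcal D$ of the open right half-plane such that

$$\sup_{|\arg t|\le\pi/4}|P_th|^2\le2\sup_{l\in\mathbb Z}|P_{2^l}h|^2+C\sum_{l\in\mathbb Z}\int_{\mathcal D}|P_{2^lz}h-P_{2^l}h|^2\,d\mathrm{Area}(z).$$

The maximal theorem of Stein (1970, Chapter III) states that $\|\sup_{t>0}|P_th|\|_2\le C\|h\|_2$ for a symmetric Markov semigroup. This bounds the first term. The second has integral at most $C\|h\|_2^2$ by the spectral theorem, because $|e^{-zs}-e^{-s}|\le C\min(s,1/s)$ for $z\in\mathcal D$ and $s>0$.

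For $q\le q'$ we have $P_tE_qf=E_qP_th$. Apply Doob's inequality to $\sup_{|\arg t|\le\pi/4}|P_th|$ and let $q'\to\infty$. This proves the first assertion.

For the second, we may assume $f=E_qf$. With respect to Lebesgue measure, the one-dimensional Mehler kernel at time $t$ is

$$\big(2\pi(1-e^{-2t})\big)^{-1/2}\exp\Big\{-\frac{y^2-x^2}4-\frac{(y-x)^2}8\coth\frac t2-\frac{(y+x)^2}8\tanh\frac t2\Big\}.$$

For $|\xi|\le1$, take the times $t_j=v_j/(2(1+i\xi))$. They have the form $t/w_j$ with $|\arg t|\le\pi/4$, and $|t_j|\le K^2/q$. Using $\coth(t_j/2)=2/t_j+O(|t_j|)$ and $|x|^2\le2q$, the product of the kernels at $y=x+u$ equals

$$\chi\;g(u)\,e^{-i\xi\tau(u)}\,e^{-D(u)/2}\,e^{\Delta(u)}.$$

Here $\chi$ does not depend on $u$, $|\chi|\ge c_K(1+\xi^2)^{q/4}$, and

$$\Delta(u)=-\tfrac12\sum x_ju_j\tanh(t_j/2)+O_K(|u|^2/q).$$

The linear part of $q\Delta$ has a coefficient vector of norm $O_K(\sqrt q)$. Under $g$ the coordinates have variances at most $K^2/q$. So this linear part, $\langle x,u\rangle$ and $|u|^2$ all have bounded exponential moments, and

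$$\int g\,e^{-D/2}\,|e^\Delta-1|\,du\le C_K/q.$$

It follows that

$$\Big|\int f(x+u)\,e^{-D/2}g\,e^{-i\xi\tau}du\Big|\le C_K(1+\xi^2)^{-q/4}P^*f(x)+C_K/q .$$

By (11) with $\delta=1$,

$$\mathbb E\big[f(x+U)e^{-D(U)/2}\big]\le C_K\big(P^*f(x)+q^{-1/2}\big).$$

By the Cauchy–Schwarz inequality and $f^2\le f$, we have $(\mathbb E[fe^{-D}])^2\le\mathbb E[fe^{-D/2}]\,\mathbb Ee^{-3D/2}$. Lemma 4.2(a) bounds $\mathbb Ee^{-3D/2}$ above and $\mathbb Ee^{-D}$ below. ∎

For large radii the inward drift in Lemma 4.2(c) is no longer negligible. The next proof absorbs it into one dilation of $\mu$, which serves for all radii in an interval of bounded length.

**Lemma 4.4.** *There is an absolute constant $C_0$ such that, for $C_0K\le r_0\le Kq^{1/4}/2$ and $0\le f\le1$,*

$$\int_{\Omega_{q,K}}\ \sup_{|r-r_0|\le K}(T_rf)^2\,d\mu\le C_K\|f\|_2^2 .$$

**Proof**

Assume $f=E_qf$, and in this proof let $v_j=r_0^2\sigma_j/q$. Let $\delta$ be a small absolute constant. For complex $z$ with $|z-1|\le2\delta$, define

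$$H_zf(x)=\int f(x+u)\,e^{-D(u)}\prod_j\Big(\frac z{2\pi v_j}\Big)^{1/2}e^{-zu_j^2/(2v_j)}\,du,\qquad Y_zf=\frac{H_zf}{H_z1}.$$

Let $\tilde\mu=\bigotimes_{j\le q}N(0,1+v_j)$. On $\Omega_{q,K}$, (9) gives

$$|H_z1|=\Big|\prod_j(1+v_j/z)^{-1/2}\exp\frac{v_jx_j^2}{2(z+v_j)}\Big|\le C_K,\qquad\frac{d\mu}{d\tilde\mu}\le C_K.\tag{13}$$

The main step is the bound

$$\|Y_zf\|_{L^2(\tilde\mu)}\le\exp\big(Cr_0^2|z-1|^2\big)\,\|f\|_{L^2(\mu)}.\tag{14}$$

The operator $Y_z$ is a tensor product. Consider the factor with parameter $v=v_j$. It integrates against the complex Gaussian kernel with mean $\omega x$ and variance $1-\omega$, where $\omega=z/(z+v)$. Replacing $x$ by $\sqrt{1+v}\,x$ turns it into an operator $Y$ on $L^2(N(0,1))$.

On the generating function $e_s(x)=e^{sx-s^2/2}$ of the Hermite polynomials,

$$Ye_s=e^{-\beta s^2/2}\,e_{se^{-t}},\qquad e^{-t}=\omega\sqrt{1+v},\qquad\beta=\omega-e^{-2t}=\frac{\omega v(1-z)}{z+v}.$$

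Here $t=v(1/z-1/2)+O(v^2)$. Let $\mathcal N=-\partial^2+x\partial$, so that $\mathcal Ne_s=s\,\partial_se_s$ and $\partial^2e_s=s^2e_s$. Comparing coefficients of $s$ shows that, on polynomials,

$$Y=e^{-\mathcal H},\qquad\mathcal H=t\mathcal N+\beta'\partial^2,\qquad\beta'=\frac{\beta t}{1-e^{-2t}} .$$

For small $\delta$ and large $q$, we have $\operatorname{Re}t\ge v/4$ and $|\beta'|\le Cv|z-1|\le v/8$.

For a polynomial $h$, Gaussian integration by parts gives $\langle\mathcal Nh,h\rangle=\|h'\|_2^2$ and $\|xh-h'\|_2^2=\|h'\|_2^2+\|h\|_2^2$. Hence

$$|\langle h'',h\rangle|=|\langle h',xh-h'\rangle|\le\|h'\|_2\big(\|h'\|_2+\|h\|_2\big),$$

and so

$$\operatorname{Re}\langle\mathcal Hh,h\rangle\ge\frac v8\|h'\|_2^2-|\beta'|\,\|h'\|_2\|h\|_2\ge-\frac{2|\beta'|^2}{v}\|h\|_2^2 .$$

The operator $\mathcal H$ preserves the polynomials of degree at most any given number. Gronwall's inequality therefore gives $\|Yh\|_2\le\exp(Cv|z-1|^2)\|h\|_2$. Since $\sum v_j\le r_0^2$, tensorisation proves (14) for polynomials. For fixed $x$, the kernel of $Y_z$ is bounded with respect to $\mu$, so Fatou's lemma extends (14) to $L^2(\mu)$.

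Now let $|r-r_0|\le K$ and $z(r,\xi)=(r_0/r)^2(1+i\xi)$. By (11), Lemma 4.2(a) and (13), for $x\in\Omega_{q,K}$,

$$T_rf(x)\le C_K\sqrt q\int_{-\delta}^\delta(1+\xi^2)^{-q/4}\,|Y_{z(r,\xi)}f(x)|\,d\xi .\tag{15}$$

Take $C_0=12/\delta$ and $\epsilon=6K/r_0\le\delta/2$. All the points $z(r,\xi)$ lie within $\epsilon$ of $1+i\xi$. Since $Y_zf(x)$ is holomorphic in $z$,

$$\sup_r|Y_{z(r,\xi)}f|^2\le\frac1{\pi\epsilon^2}\int_{|z-1-i\xi|\le2\epsilon}|Y_zf|^2\,d\mathrm{Area}(z).$$

By (14), $\sup_r|Y_{z(r,\xi)}f|$ has norm at most $C_Ke^{Cr_0^2\xi^2}\|f\|_2$ in $L^2(\tilde\mu)$. Insert this in (15), using Minkowski's inequality and (13). As $r_0^2=o(q)$, the integral over $\xi$ is $O_K(q^{-1/2})$. ∎

**Lemma 4.5.** *Suppose $p\to0$ and $q^{1/4}p^{1/q}\to\infty$. There are Borel sets $\mathcal S_n$ with $\mu(\mathcal S_n)\to0$ such that $\Pi_p\mathbb 1_{\mathcal S_n}\to1$ in $\mu$-measure.*

**Proof**

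For $s>0$ put

$$\zeta_j=\frac s{\sigma_j},\quad\omega_j=\frac{\zeta_j}{1+\zeta_j},\quad\beta_j=\omega_j(1-\omega_j),\quad V=\sum\omega_j^2,\quad W=\sum\beta_j^2,$$

$$\bar\Lambda=\tfrac12\sum\big(\log(1+\zeta_j)-\beta_j\big),\qquad t=W^{1/4}V^{1/2},\qquad\delta=\frac1{1+s}=\max_j(1-\omega_j).$$

By continuity we can choose $s$ so that $p=\frac12e^{-\bar\Lambda-t}$. We first show that

$$W\ge c\,\delta^2V\qquad\text{and}\qquad W\to\infty.\tag{16}$$

Suppose $s\ge1$. By (H2), $\beta_j\ge c\delta$ for $j\ge q/2$, so $W\ge cq\delta^2\ge c\delta^2V$. If $W$ stayed bounded along a subsequence, then $1+s\ge c\sqrt q$ and $\log(1/p)\ge\bar\Lambda\ge\frac q4\log q-Cq$. This contradicts $q^{1/4}p^{1/q}\to\infty$.

Suppose $s<1$, and let $J<q$ be the number of indices with $\zeta_j\ge1$. For $j>J$ we have $\beta_j\ge\omega_j/2$. For $(J+1)/2\le j\le J$, (H2) gives $1\le\zeta_j\le1/c_w$. Hence $W\ge cJ$ and $W\ge cV$. If $W$ stayed bounded along a subsequence, so would $V$, $J$ and $\zeta_1\le w_1/w_{J+1}$. Then $\bar\Lambda\le CV$ and $t$ would be bounded, contradicting $p\to0$. This proves (16).

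Let $Q_x=\bigotimes N(\omega_jx_j,1-\omega_j)$, and let $\Lambda(x,y)$ be its log-density with respect to $\mu$. It equals $-s\|y-x\|^2/2$ plus a function of $x$. Take $x$ and $Z$ independent and standard Gaussian, and $y_j=\omega_jx_j+\sqrt{1-\omega_j}\,Z_j$. Then

$$\Lambda=\tfrac12\sum\big(\log(1+\zeta_j)+y_j^2-Z_j^2\big)$$

has mean $\bar\Lambda$ and variance at most $2V=o(t^2)$. So $Q_x(|\Lambda-\bar\Lambda|\le t)\ge1/2$ for $x$ in a set of measure tending to one.

For such $x$, the set $\{y:\Lambda\ge\bar\Lambda-t\}$ is a ball centred at $x$ of mass at least $\frac12e^{-\bar\Lambda-t}=p$. It contains the ball of mass $p$, and therefore

$$\nu_{x,r(x,p)}\le2e^{2t}\,Q_x.\tag{17}$$

Put $\Xi(y)=\sum\beta_j(y_j^2-1)$ and $\mathcal S_n=\{\Xi<-W/2\}$. Then $\mu(\mathcal S_n)\le8/W\to0$. The mean of $\Xi$ under $Q_x$ is $-W+\sum\beta_j\omega_j^2(x_j^2-1)$. By Chebyshev's inequality, for $x$ in a set of measure tending to one, this mean is at most $-3W/4$ and $\sum\beta_j^2x_j^2\le2W$.

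A Gaussian variable $X$ with variance $v$ satisfies $\log\mathbb Ee^{\theta(X^2-\mathbb EX^2)}\le4\theta^2v\,\mathbb EX^2$ when $0\le\theta v\le1/4$. For the $x$ just described, Chernoff's bound with $\theta=1/(96\delta)$ gives

$$Q_x(\mathcal S_n^c)\le\exp\big(-\theta W/4+12\theta^2\delta W\big)=\exp\big(-W/(768\delta)\big).$$

By (16), $W/\delta\ge c\sqrt{WV}=cW^{1/4}t$. Also $t\to\infty$, because $V\ge W$. So (17) gives $\nu_{x,r(x,p)}(\mathcal S_n^c)\to0$. ∎

**Lemma 4.6.** *In the setting of Theorem 4.1, suppose $\rho^+=O(q^{1/4})$ and $\rho^+-\rho^-\to\infty$. There are Borel sets $\mathcal S_n$ with $\mu(\mathcal S_n)\to0$ such that $\max_{k^-\le k\le k^+}\Pi_{k/n}\mathbb 1_{\mathcal S_n}\to1$ in $\mu$-measure.*

**Proof**

Put $L=\rho^+-\rho^-$, $h_1=\rho^+L^{1/3}$ and $h_2=\rho^+L^{2/3}$. Consider the union of thin shells

$$\mathcal S_n=\big\{y:\operatorname{dist}(|y|^2,h_2\mathbb Z)\le h_1\big\}.$$

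The $\chi^2_q$ density is unimodal and bounded by $Cq^{-1/2}$. Its sum over any translate of $h_2\mathbb Z$ is thus at most $1/h_2+Cq^{-1/2}$. Since $h_1=O(q^{1/3})$,

$$\mu(\mathcal S_n)\le2h_1\big(1/h_2+Cq^{-1/2}\big)\to0.$$

Fix a large $K$ and let $x\in\Omega_{q,K}$. By (12), the radii $r(x,p)$ with $k^-/n\le p\le k^+/n$ cover $[\rho^-+1,\rho^+-1]$. On this interval, $|x|^2-Sr^2$ varies by at least $cL\rho^+$, which eventually exceeds $h_2$. So $|x|^2-Sr^2\in h_2\mathbb Z$ for some $r=r(x,p)$ in the interval. For this $p$, Lemma 4.2(c) gives

$$\Pi_p\mathbb 1_{\mathcal S_n}(x)\ge1-C_K\exp(-L^{1/3}/2).$$

The integer $k=\lceil np\rceil$ lies in the window, and $\Pi_{k/n}\mathbb 1_{\mathcal S_n}\ge(1-1/k)\,\Pi_p\mathbb 1_{\mathcal S_n}$. The sets $\mathcal S_n$ do not depend on $K$, so (8) finishes the proof. ∎

**End of the proof of Theorems 4.1 and 4.2**

The function $b\mapsto\Pi_pf_b(x)$ is a cdf and $F^a$ is continuous. By Pólya's argument, it suffices in the positive statements to treat the second term of (5) at each rational $b$. For convergence in measure, one applies this argument along almost everywhere convergent subsequences.

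Fix therefore a measurable $f$ with values in $[0,1]$. Let $h$ be a Lipschitz function of finitely many coordinates with values in $[0,1]$. Such functions approximate $f$ in $L^2(\mu)$, and

$$|T_rf-f|\le T_r|f-h|+|T_rh-h|+|f-h|.\tag{18}$$

*Sufficiency in Theorem 4.1.* Let $\Gamma_n$ be bounded. By (4) and (12), for every large $K$ and all large $n$, we have $\rho^+\le Kq^{1/4}/2$, and the radii $r(x,k/n)$ with $x\in\Omega_{q,K}$ and $k$ in the window lie within $K$ of $\rho^+$.

If $\rho^+\ge C_0K$, apply Lemma 4.4 to $|f-h|$. Otherwise apply Lemma 4.3 with $(C_0+1)K$ in place of $K$. With (8), (18) and Lemma 4.2(d), we obtain

$$\limsup\int\max_{k^-\le k\le k^+}|\Pi_{k/n}f-f|\,d\mu\le C_K\|f-h\|_2^{1/2}+4K^{-2}.$$

Let $h\to f$ and then $K\to\infty$. Lemma 4.1 now gives (3).

*Necessity in Theorem 4.1.* Let $\Gamma_n$ be unbounded. By (4), along some subsequence either Lemma 4.5 applies with $p=k^+/n$, or Lemma 4.6 applies. Thin the subsequence so that $\mathcal S=\bigcup\mathcal S_n$ has measure less than $\varepsilon$.

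Set $B_{\mathbf i}=\mathbb 1_{\mathcal S}(A_{\mathbf i})+\epsilon_{\mathbf i}$, where the $\epsilon_{\mathbf i}$ are independent, uniform on $[0,1]$ and independent of the curves. Conditioning on the $\epsilon_{\mathbf i}$ shows that (2) is preserved, so this response field is admissible.

Here $f_1=1-\mathbb 1_{\mathcal S}$. For $x\notin\mathcal S$ and $b=1$, the second term of (5) has absolute value $\Pi_{k/n}\mathbb 1_{\mathcal S}(x)\ge\Pi_{k/n}\mathbb 1_{\mathcal S_n}(x)$. Its maximum over the window tends to one in measure on $\mathcal S^c$, along the subsequence. By Lemma 4.1, the upper limit in (3) is at least $1-\varepsilon$.

*Theorem 4.2.* Choose a constant $K\ge1$ with $K\sqrt G\ge2R$ for all $q$. For $x\in\Omega_q$ and large $q$, Lemma 4.2(b) gives

$$\varphi_x(K)\ge c_Kq^{-1/2}(2/\sqrt e)^q(R/\sqrt q)^q\ge(R/\sqrt q)^q .$$

Hence $r(x,k/n)\le K$ for $(q,k)\in\mathcal R_n$. By (18) and Lemmas 4.2(d) and 4.3, almost everywhere,

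$$\limsup_{q\to\infty}\ \sup_{r\le K}|T_rf-f|\le C_K\big(P^*|f-h|\big)^{1/2}+|f-h| .$$

The integral of the right side tends to zero as $h\to f$. So for almost every $a$, the second term of (5) tends to zero uniformly on $\mathcal R_n$.

Only $O(\log n)$ values of $q$ occur in $\mathcal R_n$, because $(\sqrt q/R)^q\le n$. Since $\sum_{\mathbf n}n^{-m\eta}\log n<\infty$, Lemma 4.1 and a union bound show that the first term tends to zero almost completely, uniformly on $\mathcal R_n$. ∎

**Corollary 4.1.** *Assume (H1)–(H4). Let $\kappa<\kappa'<1$, $k^-=\lceil n^\kappa\rceil$, $k^+=\lfloor n^{\kappa'}\rfloor$ and $\ell=\log(n/k^+)$. Suppose $q\sim\vartheta\,\ell/\log\ell$ with $\vartheta>0$.*

*(i) If $\vartheta<2$, then (3) holds for every admissible response field.*

*(ii) If $2<\vartheta<4$, then $\mathbb E\int\mathcal E_{q,k_n}\,d\mu\to0$ for every admissible response field and every deterministic sequence $k_n\in[k^-,k^+]$. Nevertheless, (3) fails for some admissible response field.*

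*(iii) If $\vartheta>4$, the single choice $k=k^+$ is inconsistent for some admissible response field.*

**Proof**

We have $(k^+/n)^{1/q}=\ell^{-1/\vartheta+o(1)}$, and eventually $\log(k^+/k^-)\ge q$. So $\Gamma_n=\ell^{1/2-1/\vartheta+o(1)}$ for the whole window. For a single $k\le k^+$, $\Gamma_n\le\ell^{1/4-1/\vartheta+o(1)}$, with equality at $k=k^+$. Apply Theorem 4.1. ∎

The last result allows the principal components to be estimated. It applies to Brownian curves, whose spectral gaps are of order $j^{-3}$.

**Corollary 4.2.** *Suppose in addition that $w_j=\lambda_j$, that $\lambda_j-\lambda_{j+1}\ge cj^{-C}$ for all $j$, and that $q=O(\log n)$. Then Theorem 4.1 and Corollary 4.1 remain true when distances are computed after projection on the first $q$ eigenfunctions of the empirical covariance of the same sample.*

**Proof**

Since $\gamma>M$ and the scores have all moments, Davydov's covariance inequality shows that the empirical means of $x_j$ and $x_jx_l$ have variance $O(1/n)$, uniformly in $j$ and $l$. As $\sum\lambda_j<\infty$, the empirical covariance has error $O_{\mathbb P}(n^{-1/2})$ in Hilbert–Schmidt norm.

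By the theorem of Davis and Kahan (1970), the error of the rank $q$ projector is at most a constant times this error divided by $\lambda_q-\lambda_{q+1}$. Also $\max_{\mathbf i}\|A_{\mathbf i}-a\|_{\mathcal G}=O_{\mathbb P}(\log n)$. Thus, with probability tending to one, all estimated distances to $a$, divided by $\sqrt{w_q}$, are within $n^{-1/3}$ of the true ones.

The sandwich (7) then holds after the two radii $r(x,p_\pm)$ are moved by $\pm2n^{-1/3}$. These radii are at least $n^{-1/q}=n^{-o(1)}$, because $\varphi_x(r)\le r^q$. For $x\in\Omega_q$, scaling the ball gives

$$\frac{r\varphi_x'(r)}{\varphi_x(r)}=q-\int\langle y,y-x\rangle\,\nu_{x,r}(dy)\le q+\frac{|x|^2}4\le2q .$$

So the masses $p_\pm$ change by a factor $1+o(1)$. For almost every $a$, the first term of (5) therefore still tends to zero in probability, uniformly in $b$ and over the window. This is all that the proof of Theorem 4.1 needs from Lemma 4.1. ∎
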